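\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\As}{\mathcal{A}_{\rm s}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Ber}{\mathrm{Bern}}
\newcommand{\kb}{\bar\kappa}
\newcommand{\GA}{G^{\rm A}}
\newcommand{\GB}{G^{\rm B}}
\newcommand{\GC}{G^{\rm C}}
\newcommand{\Gcl}{G^{\rm cl}}

\title{One Clone Is Enough: A Sharp Analysis of\\ Privacy Amplification by Shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feldman, McMillan and Talwar \cite{FMT21} determined, up to a constant factor, how much privacy is gained by shuffling $n$ records before passing them to adaptively chosen $\eps_0$-differentially private local randomizers. A stronger reduction that they proposed later \cite{FMT23} was left as a conjecture after an error was found in its proof.

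We prove that conjecture, and then improve on it to obtain the optimal leading constant for every $\eps_0$. The constant is attained by binary randomized response when $\eps_0\le\ln 2$ and by ternary randomized response when $\eps_0\ge\ln 2$. It comes from a bound that holds for every $n$: the worst-case privacy profile is at least the value of an explicit dynamic program for $n$ clients, and at most its expected value after a geometric number of clients, with mean $e^{\eps_0}$, is removed. For $(\eps_0,\delta_0)$-private randomizers the same argument reduces the contribution of $\delta_0$ to the final $\delta$ from $O(e^{\eps}n\delta_0)$ to $O(e^{\eps}\delta_0)$, which answers a question from \cite{FMT21}. It also gives the leading constant for every fixed pure local randomizer.
\end{abstract}

\section{Introduction}

Suppose that $n$ data records are put in a uniformly random order and each is passed through an $\eps_0$-differentially private (DP) local randomizer, which may depend on the earlier outputs. The transcript is then $(\eps,\delta)$-DP with $\eps$ much smaller than $\eps_0$. This effect, privacy amplification by shuffling, was established in \cite{EFMRTT19,CSUZZ19} and sharpened in \cite{BBGN19,BKMTT20}. It is used to analyze both anonymous data collection and stochastic gradient descent on permuted data.

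Throughout the paper $w=e^{\eps_0}$. The main theorem of \cite{FMT21} states that for $n\ge 16w\ln(2/\delta)$ one can take
\begin{equation}\label{eq:old}
\eps=\ln\left(1+\frac{w-1}{w+1}\left(8\sqrt{\frac{w\ln(4/\delta)}{n}}+\frac{8w}{n}\right)\right).
\end{equation}
Its proof dominates every protocol by one pair of distributions, in which each of the other clients becomes a ``clone'' of one of the two differing records with probability $1/w$. The same authors later sought to raise this probability to $2/(w+1)$ \cite{FMT23}. Their errata retain that bound for a restricted class of randomizers and conjecture it in general; see also \cite[Section 3.3]{SCW25}. To our knowledge the conjecture has remained open, and the pair of \cite{FMT21} has remained the best one for arbitrary adaptive protocols. Constants matter in this problem, since a factor of two in $\eps$ costs a factor of four in the number of clients.

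In this paper we prove the conjecture (Theorem~\ref{thm:clone}) and find the optimal constant, which is smaller still. Let
\begin{equation}\label{eq:kappa}
\kb=(w-1)^2\max\left\{\frac1w,\ \frac{2}{w+2}\right\},
\qquad
L=\max\left\{1,\ \ln\frac{4\sqrt{\kb/n}}{\delta}\right\}.
\end{equation}
We show (Theorem~\ref{thm:main}) that the best guarantee that holds for all adaptive protocols is
\[
\eps=(1+o(1))\sqrt{\frac{2\kb L}{n}}
\]
whenever $L\to\infty$ and $wL/n\to0$, with $\eps_0$ allowed to vary with $n$. The upper bound is an explicit formula. For $\delta\le1/2$ it is smaller than \eqref{eq:old} wherever \eqref{eq:old} applies. For example, at $n=10^6$, $\delta=10^{-6}$ and $\eps_0=6$ it gives $\eps\approx0.15$, while \eqref{eq:old} gives $\eps\approx0.49$. Table~\ref{tab:results} compares the constants. Behind the formula is a two-sided bound on the entire worst-case privacy profile, valid for all parameters (Theorem~\ref{thm:sandwich}).

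The main idea is a different use of clones. In \cite{FMT21} the target record hides among roughly $n/w$ clones, and the noise of the remaining clients is given up. We instead inspect random positions only until the \emph{first} clone appears, which takes $w$ attempts on average. The record at that position had no effect on the output. It can therefore be reassigned to the target's position, after which the whole assignment of records to positions can be revealed. The target is still equally likely to be at any uninspected position, so it hides among about $n-w$ clients. Moreover, each step now involves only three inputs, and the worst randomizer on three inputs can be found exactly.

Using a single clone also helps with approximate differential privacy. For $(\eps_0,\delta_0)$-DP randomizers, the analysis in \cite{FMT21} modifies all $n$ steps and pays for each of them. Its authors ask whether the resulting dependence of $\delta$ on $n$ and $\eps_0$ is optimal. Our argument modifies two steps, and the coefficient of $\delta_0$ depends on neither $n$ nor $\eps_0$ (Theorem~\ref{thm:approx}).

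Finally, the reduction retains the actual randomizers. In Section~\ref{sec:specific} we use this to show that, for any fixed pure randomizer, datasets in which all the other records are equal are the worst case to first order in $\eps$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
{\bf Bound} & {\bf Previous} \cite{FMT21} & {\bf This paper}\\
\hline\hline
$\kappa/(w-1)^2$, closed form & $\frac{32w}{(w+1)^2}$ & $\max\{\frac1w,\frac2{w+2}\}$, optimal [Thm.~\ref{thm:main}]\\
\hline
$\kappa/(w-1)^2$, dominating pair & $\frac{4w}{(w+1)^2}$ & $\frac{2}{w+1}$ [Thm.~\ref{thm:clone}]\\
\hline
Coefficient of $\delta_0$ & $(e^\eps+1)(1+\frac1{2w})\,n$ & $2+3e^\eps$ [Thm.~\ref{thm:approx}]\\
\hline
\end{tabular}
\caption{Guarantees for arbitrary adaptive protocols. Here $\kappa$ is the constant in the leading term $\sqrt{2\kappa L/n}$ of $\eps$; the bound \eqref{eq:old} has $\ln(4/\delta)$ in place of $L$. For a dominating pair, $\kappa$ is the second moment of its score (Definition~\ref{def:planted}) at $\alpha=1$.}
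\label{tab:results}
\end{table}

\paragraph{Related work:}
Balle, Bell, Gasc\'on and Nissim \cite{BBGN19} introduced the blanket decomposition of a fixed randomizer. They bounded the resulting divergence by the expected positive part of a sum of independent ``privacy amplification random variables''. Our scores are an adaptive form of these variables, and our proof of the conjecture starts from their decomposition. Comparing a shuffle with a swap at a random position is an idea of \cite{EFMRTT19}, developed in \cite{BKMTT20}. Adaptive protocols with one randomly placed step are also studied under the name random allocation \cite{FS25}. Girgis et al.\ \cite{GDDSK21} reduce to datasets whose other records are equal, but keep only about $n/w$ clients. Our decomposition of a randomizer into extreme patterns follows \cite{KOV16,YB18,FMT23}, and our treatment of $\delta_0$ extends a clipping lemma of \cite{FMT21}.

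For a fixed, non-adaptive randomizer, Su, Cheng and Wang \cite{SCW25} show that the blanket is the best decomposition within a general clone framework. They obtain lower bounds from datasets whose other records are equal. Takagi and Liew \cite{TL26} find the asymptotics of these upper and lower bounds. The two constants agree for $k$-ary randomized response with $k\ge3$, but not in general. Thus the form of our asymptotic lower bound is known; our contribution is the matching upper bound and the identification of the worst case. Shvets \cite[Appendix D]{Shv26} observes that binary randomized response is extremal in a restricted homogeneous experiment, and that this fails for arbitrary neighboring datasets.

\section{Background and Preliminaries}\label{sec:prelim}

We write $s_+=\max\{s,0\}$ and identify distributions with their densities. For $\alpha>0$ the hockey-stick divergence is $D_\alpha(P\|Q)=\int(P-\alpha Q)_+$. It is jointly convex, does not increase under post-processing, and satisfies
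\begin{equation}\label{eq:tv}
D_\alpha(P\|Q)\le D_\alpha(P'\|Q')+\TV(P,P')+\alpha\,\TV(Q,Q').
\end{equation}
Two distributions are \emph{$(\eps,\delta)$-indistinguishable} if $D_{e^\eps}$ is at most $\delta$ in both directions. An algorithm is \emph{$(\eps,\delta)$-DP} if this holds for its outputs on any two neighboring datasets, that is, datasets differing in one record. A \emph{local randomizer} is an algorithm on a single record. We omit $\delta$ when it is zero, and assume $\eps_0>0$. The $k$-ary randomized response reports its input with probability $w/(w+k-1)$ and each of the other $k-1$ values with probability $1/(w+k-1)$.

\begin{definition}[Shuffled protocol]
Let $\R^{(i)}(z_{1:i-1},\cdot)$, for $i\in[n]$, be local randomizers on a domain $\D$ that are $(\eps_0,\delta_0)$-DP for every history $z_{1:i-1}$. On input $x_{1:n}$, the \emph{shuffled $(\eps_0,\delta_0)$-protocol} $\As$ draws a uniform permutation $\pi$ of $[n]$, computes $z_i=\R^{(i)}(z_{1:i-1},x_{\pi(i)})$ for $i=1,\dots,n$, and returns $z_{1:n}$.
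\end{definition}

We fix neighbors $X_b=(x_1^b,x_2,\dots,x_n)$, $b\in\{0,1\}$, and call the first record the target. Suppressing the history, we write $r_i^b$ for the output distribution of step $i$ on $x_1^b$, and $r_{i,j}$ for its output distribution on $x_j$, $j\ge2$. We also set $r_{i,1}=r_i^0$. Output spaces are standard Borel. Only $n+1$ inputs are involved, so we may take jointly measurable densities with respect to the sum of their kernels. Pointwise statements about densities hold almost everywhere.

Both of our reductions lead to processes in which one hidden step is replaced.

\begin{definition}[Planted pair]\label{def:planted}
Consider a \emph{reference process} $y_1,\dots,y_n$ with transition kernels $K_i(\cdot\mid y_{1:i-1})$, a nonempty set $I\subseteq[n]$, and, for $i\in I$, kernels $K_i^0,K_i^1$ with bounded densities $\ell_i^0,\ell_i^1$ relative to $K_i$. Let $\Pi_b$ be the law of $y_{1:n}$ when $J$ is drawn uniformly from $I$ and $K_J$ is replaced by $K_J^b$. We call $(\Pi_0,\Pi_1)$ a \emph{planted pair of size $|I|$}. For a given $\alpha\ge1$, its \emph{scores} are the random variables $G_i=\ell_i^0-\alpha\ell_i^1$, $i\in I$, under the reference process.
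\end{definition}

For independent steps, the first part of the next lemma is the computation in \cite[Lemma 5.3]{BBGN19}. The second part is backward induction.

\begin{lemma}\label{lem:planted}
A planted pair of size $k$ satisfies
\begin{equation}\label{eq:planted}
D_\alpha(\Pi_0\|\Pi_1)=\frac1k\,\E\Big(\sum_{i\in I}G_i\Big)_+ .
\end{equation}
Let $\mathcal G$ be a finite family of bounded random variables, and define
\begin{equation}\label{eq:dp}
W_0(s)=s_+,\qquad W_j(s)=\max_{G\in\mathcal G}\E\,W_{j-1}(s+G).
\end{equation}
If $\E[f(G_i)\mid y_{1:i-1}]\le\max_{G\in\mathcal G}\E f(G)$ for every $i\in I$, every history and every convex $f\colon\mathbb R\to\mathbb R$, then $D_\alpha(\Pi_0\|\Pi_1)\le W_k(0)/k$.
\end{lemma}

\begin{proof}
The density of $\Pi_b$ relative to the reference process is $\frac1k\sum_{i\in I}\ell_i^b$, which gives \eqref{eq:planted}. Each $W_j$ is convex, by induction. Let $S_j$ be the sum of the first $j$ scores. Condition on the history before the $j$-th step of $I$ and apply the hypothesis to $f(g)=W_{k-j}(S_{j-1}+g)$. This gives $\E W_{k-j}(S_j)\le\E W_{k-j+1}(S_{j-1})$, and hence $\E(S_k)_+\le W_k(0)$.
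\end{proof}

An \emph{$\eps_0$-triple} is a triple $(r_0,r_1,r_*)$ of pairwise $\eps_0$-indistinguishable distributions. Its \emph{score} is $(r_0(z)-\alpha r_1(z))/r_*(z)$ for $z\sim r_*$, and has mean $1-\alpha$. Its \emph{spread} is
\[
\max_{a,b,c\in\{0,1,*\}}\int\frac{(r_a-r_b)^2}{r_c}.
\]
A planted pair is \emph{private} if $(K_i^0,K_i^1,K_i)$ is an $\eps_0$-triple for every $i\in I$ and every history.

\section{Sharp Guarantees for Privacy Amplification by Shuffling}

We begin with the closed form of our main result.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and let $\kb$ and $L$ be as in \eqref{eq:kappa}. If $n\ge8wL$, then every shuffled $\eps_0$-protocol is $(\eps,\delta)$-DP for
\begin{equation}\label{eq:main}
\eps=-\ln\left(1-\sqrt{\frac{2\kb L}{n}}-\frac{(w-1)L}{3n}\right).
\end{equation}
Along any sequence of parameters $(n,\eps_0,\delta)$ with $L\to\infty$ and $wL/n\to0$, this value is $(1+o(1))\sqrt{2\kb L/n}$. So is the least $\eps$ for which shuffled $k$-ary randomized response is $(\eps,\delta)$-DP, where $k=2$ if $\eps_0\le\ln2$ and $k=3$ otherwise.
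\end{theorem}

We compare \eqref{eq:main} with \eqref{eq:old} in Appendix~\ref{app:compare}. The upper bound is a consequence of a more precise statement. Fix $\alpha=e^\eps\ge1$ and consider three randomizers on $\{0,1,*\}$:
\begin{itemize}
\item[(A)] binary randomized response applied to the bit $[x=0]$;
\item[(B)] binary randomized response applied to the bit $[x=1]$;
\item[(C)] ternary randomized response.
\end{itemize}
Each is an $\eps_0$-triple, and their scores are
\[
\GA=\begin{cases}w-\alpha&\text{w.p. }\frac1{w+1}\\[2pt] \frac1w-\alpha&\text{w.p. }\frac w{w+1}\end{cases}
\quad
\GB=\begin{cases}1-\alpha w&\text{w.p. }\frac1{w+1}\\[2pt] 1-\frac\alpha w&\text{w.p. }\frac w{w+1}\end{cases}
\quad
\GC=\begin{cases}w-\alpha&\text{w.p. }\frac1{w+2}\\[2pt] 1-\alpha w&\text{w.p. }\frac1{w+2}\\[2pt] \frac{1-\alpha}w&\text{w.p. }\frac w{w+2}.\end{cases}
\]
Let $V_k=W_k(0)/k$, where $W_k$ is given by \eqref{eq:dp} with $\mathcal G=\{\GA,\GB,\GC\}$. Let $T$ be geometric on $\{1,2,\dots\}$ with success probability $1/w$, and let
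\[
N=\max\{n-T,1\}.
\]

\begin{theorem}\label{thm:sandwich}
For $n\ge1$ and $\eps\ge0$, let $\delta_n^*$ be the least $\delta$ such that every shuffled $\eps_0$-protocol on $n$ records is $(\eps,\delta)$-DP. Then
\[
V_n\ \le\ \delta_n^*\ \le\ \E\,V_N .
\]
In particular, $V_n\le\delta_n^*\le V_{n-m}+(1-e^{-\eps_0})^m$ for every integer $0\le m<n$.
\end{theorem}

The theorem does not determine $\delta_n^*$ exactly, but it does so up to a change of $O(e^{\eps_0}\ln(1/\eta))$ in the number of clients and an additive error $\eta$. Its proof has two steps. The first is the reduction through a single clone.

\begin{lemma}\label{lem:oneclone}
Let $\As$ be a shuffled $\eps_0$-protocol. There is a random variable $\Theta$, whose law does not depend on $b$, such that conditionally on $\Theta$ the laws of $\As(X_0)$ and $\As(X_1)$ form a private planted pair. The size of this pair is distributed as $N$, and each of its triples has the form $(r_i^0,r_i^1,r_{i,j})$.
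\end{lemma}

\begin{proof}
For $j\ge2$ we have $r_{i,j}\ge r_i^0/w$. Hence
\begin{equation}\label{eq:split}
r_{i,j}=\frac1w\,\omega_{i,j}+\Big(1-\frac1w\Big)q_{i,j},
\end{equation}
where $\omega_{i,j}=r_i^0$ and $q_{i,j}$ is a distribution. The weights do not depend on the history, so we can choose the components before running the protocol.

Draw $\pi$ and let $J=\pi^{-1}(1)$. Give every position $i\ne J$ an independent coin that is heads with probability $1/w$. Step $i$ uses $\omega_{i,\pi(i)}$ on heads and $q_{i,\pi(i)}$ on tails. Inspect the coins in a uniformly random order $i_1,\dots,i_{n-1}$, stopping at the first head. Let $T$ be the index of that head. If there is none, continue with fresh coins to define $T\ge n$. Then $T$ is geometric and independent of $\pi$ and of the order. Put
\[
t=\min\{T,n-1\},\qquad \tau=(T,i_1,\dots,i_t),\qquad I=[n]\setminus\{i_1,\dots,i_t\},
\]
so that $|I|=N$. Given $\pi$ and $\tau$, the uninspected coins have their original law. After averaging over them, each step $i\in I\setminus\{J\}$ uses $r_{i,\pi(i)}$.

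The probability of a value of $\tau$ given $\pi$ is zero if $\pi^{-1}(1)\notin I$, and is the same for all other $\pi$. Thus, given $\tau$, the permutation $\pi$ is uniform subject to $J\in I$.

Suppose that $T\le n-1$, and let $s=i_T$ be the position of the clone. Obtain $\sigma$ from $\pi$ by exchanging its values at $J$ and $s$. The map $\pi\mapsto(\sigma,J)$ is a bijection from $\{\pi:\pi^{-1}(1)\in I\}$ onto $\{\sigma:\sigma(s)=1\}\times I$. Therefore $J$ is uniform on $I$ given $\Theta=(\tau,\sigma)$. Given $\Theta$ and $J$, step $i$ uses
\[
\begin{cases}
q_{i,\sigma(i)}&\text{if } i\in\{i_1,\dots,i_{T-1}\},\\
\omega_{s,\sigma(J)}&\text{if } i=s,\\
r_{i,\sigma(i)}&\text{if } i\in I\setminus\{J\},\\
r_i^b&\text{if } i=J.
\end{cases}
\]
The kernel $\omega_{s,\sigma(J)}=r_s^0$ does not depend on $J$. So this is a planted pair, with $K_i=r_{i,\sigma(i)}$ and $K_i^b=r_i^b$ for $i\in I$.

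If $T\ge n$, then $I=\{J\}$. We set $\sigma=\pi$ and $\Theta=(\tau,\sigma)$, and obtain a planted pair of size one with $K_J=r_{J,1}=r_J^0$. In both cases $\Theta$ is generated without reference to $b$.
\end{proof}

The second step identifies the worst triples.

\begin{lemma}\label{lem:three}
If $G$ is the score of an $\eps_0$-triple and $f$ is convex, then
\[
\E f(G)\le\max\{\E f(\GA),\ \E f(\GB),\ \E f(\GC)\}.
\]
In particular, every $\eps_0$-triple has spread at most $\kb$.
\end{lemma}

\begin{proof}
The function $\Psi(a,b,c)=c\,f((a-\alpha b)/c)$ is convex and positively homogeneous for $c>0$, and $\E f(G)=\int\Psi(r_0,r_1,r_*)$. For $U\subseteq\{0,1,*\}$, let $v_U$ be the vector equal to $w$ on $U$ and $1$ elsewhere. At each point of the common support, $(r_0,r_1,r_*)$ is a positive multiple of a point of the cube $[1,w]^3$, whose vertices are the $v_U$. Expand that point in the vertices by multilinear interpolation and integrate. We obtain weights $\lambda_U\ge0$ with
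\[
\sum_U\lambda_Uv_U=(1,1,1),\qquad \E f(G)\le\sum_U\lambda_U\Psi(v_U).
\]
The first equation implies that
\[
\sum_{U\ni x}\lambda_U=\lambda_{\{x\}}-\lambda_{\{x\}^c}+\sum_{|U|\ge2}\lambda_U
\]
does not depend on $x$. Hence neither does $d=\lambda_{\{x\}}-\lambda_{\{x\}^c}$. It follows that $\lambda=\sum_\F c_\F\mathbf 1_\F$, for the following families $\F$ and coefficients $c_\F\ge0$:
\begin{itemize}
\item the empty set alone, and the full set alone, each with its own weight;
\item for each $x$, the family $\{\{x\},\{x\}^c\}$, with coefficient $\min\{\lambda_{\{x\}},\lambda_{\{x\}^c}\}$;
\item the three singletons, with coefficient $d_+$, and the three two-element sets, with coefficient $(-d)_+$.
\end{itemize}
Each family satisfies $\sum_{U\in\F}v_U=Z_\F\,(1,1,1)$ for some $Z_\F>0$. So the vectors $v_U/Z_\F$ define an $\eps_0$-triple on the output space $\F$. Call its score $G^\F$. By homogeneity,
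\[
\sum_U\lambda_U\Psi(v_U)=\sum_\F c_\F Z_\F\,\E f(G^\F),\qquad \sum_\F c_\F Z_\F=1 .
\]

Only two of the families contain $\{0\}$, and their scores are $\GA$ and $\GC$. At an output $U\ne\{0\}$, the score is one of
\[
1-\alpha,\quad 1-\alpha w,\quad \frac{1-\alpha}{w},\quad w(1-\alpha),\quad 1-\frac\alpha w,\quad \frac1w-\alpha .
\]
Since $\alpha\ge1$, all of these lie in $[1-\alpha w,\,1-\alpha/w]$. The variable $\GB$ is supported on the endpoints of this interval, and all scores have the same mean. Bounding $f$ by its chord gives $\E f(G^\F)\le\E f(\GB)$ for each remaining family.

For the last claim take $\alpha=1$ and $f(g)=g^2$, and apply the inequality to each triple $(r_a,r_b,r_c)$. The second moments of $\GA$ and $\GB$ are $(w-1)^2/w$, and that of $\GC$ is $2(w-1)^2/(w+2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
By Lemmas~\ref{lem:planted} and~\ref{lem:three}, a private planted pair of size $k$ has $D_\alpha\le V_k$. Lemma~\ref{lem:oneclone} and joint convexity give $D_\alpha(\As(X_0)\|\As(X_1))\le\E V_N$ for every ordered pair of neighbors.

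For the lower bound let $\D=\{0,1,*\}$ and $X_b=(b,*,\dots,*)$. At step $i$, the protocol computes the sum $s$ of the scores of its previous outputs. It then uses a randomizer among (A), (B), (C) that attains the maximum in $W_{n-i+1}(s)$. Its outputs on $X_0$ and $X_1$ form a private planted pair of size $n$, whose divergence is $W_n(0)/n=V_n$ by \eqref{eq:planted}.

For the final claim it suffices to show that $V_k$ is nonincreasing, because $V_k\le1$ and $\Pr(T>m)=(1-1/w)^m$. Take the pair just constructed, with $k\ge2$ steps. A uniform $J\in[k]$ can be drawn by first deleting a uniform index and then choosing among the rest. So the pair is a mixture of private planted pairs of size $k-1$, and $V_k\le V_{k-1}$.
\end{proof}

To pass to a closed form we use the following estimate, which is proved in Appendix~\ref{app:bernstein}.

\begin{lemma}\label{lem:bernstein}
Let $0<\kappa\le2w$, $L\ge1$ and $n\ge8L\max\{w,(w-1)^2/\kappa\}$. Then
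\[
u=\sqrt{\frac{2\kappa L}n}+\frac{(w-1)L}{3n}<\frac34 .
\]
Let $\alpha=1/(1-u)$, and let $B_k$ be the supremum of $D_\alpha(\Pi_0\|\Pi_1)$ over private planted pairs of size $k$ whose triples all have spread at most $\kappa$. Then $\E B_N\le4\sqrt{\kappa/n}\;e^{-L}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $(w-1)^2/w\le\kb\le2w$, so Lemma~\ref{lem:bernstein} applies with $\kappa=\kb$. By Lemma~\ref{lem:three} the condition on the spread always holds, so $B_k=V_k$. Theorem~\ref{thm:sandwich} gives $\delta_n^*\le4\sqrt{\kb/n}\,e^{-L}\le\delta$.

By the second moments computed in Lemma~\ref{lem:three}, the randomized response named in the theorem has a triple of spread exactly $\kb$. The asymptotic claims are therefore a special case of Theorem~\ref{thm:specific} below.
\end{proof}

\subsection{The Conjectured Dominating Pair}

For composition and for R\'enyi differential privacy, it is convenient to have a single pair of distributions that dominates every protocol. The following is the statement conjectured in the errata of \cite{FMT23} (Theorem 3.1 there).

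\begin{theorem}\label{thm:clone}
Let $C\sim\Bin(n-1,\frac2{w+1})$, $A\sim\Bin(C,\frac12)$ and, independently, $\Delta\sim\Ber(\frac w{w+1})$. Let
\[
P_0=(A+\Delta,\ C-A+1-\Delta),\qquad P_1=(A+1-\Delta,\ C-A+\Delta).
\]
For every shuffled $\eps_0$-protocol and all neighbors $X_0,X_1$, there is a randomized map $\Phi$ such that $\Phi(P_b)$ has the law of $\As(X_b)$ for both $b\in\{0,1\}$. Consequently $D(\As(X_0)\|\As(X_1))\le D(P_0\|P_1)$ for every divergence $D$ that satisfies the data processing inequality.
\end{theorem}

The argument in \cite{FMT23} attempts to construct $\Phi$ directly. We instead compare the two pairs at one value of $\alpha$ at a time, which requires only an inequality between real random variables. Let $\Gcl$ take each of the values $w-\alpha$ and $1-\alpha w$ with probability $1/(w+1)$, and the value $0$ otherwise.

\begin{lemma}\label{lem:convex}
Let $1\le\alpha\le w$, and let $(a,b)$ be a random point of $[1,w]^2\cup\{(0,0)\}$ with $\E a=\E b=1$. Then $\E f(a-\alpha b)\le\E f(\Gcl)$ for every convex $f$.
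\end{lemma}

\begin{proof}
Both variables have mean $1-\alpha$. After subtracting a supporting line at the origin, we may assume that $f\ge0$ and $f(0)=0$. Put $f_1=f(w-\alpha)$ and $f_2=f(1-\alpha w)$, and define the linear function
\[
\Lambda(a,b)=\frac{(wa-b)f_1+(wb-a)f_2}{w^2-1}.
\]
It equals $f(a-\alpha b)$ at $(0,0)$, $(w,1)$ and $(1,w)$. For the point $(w,w)$, write $w-\alpha w=\theta(1-\alpha w)$ with $\theta=w(\alpha-1)/(\alpha w-1)$. The assumption $1\le\alpha\le w$ gives $0\le\theta\le w/(w+1)$. By convexity,
\[
f(w-\alpha w)\le\theta f_2\le\frac w{w+1}(f_1+f_2)=\Lambda(w,w).
\]
So $f(a-\alpha b)\le\Lambda(a,b)$ at these four points, and therefore on their convex hull. The hull contains $(1,1)$, and hence all of $[1,w]^2$. Taking expectations,
\[
\E f(a-\alpha b)\le\Lambda(1,1)=\frac{f_1+f_2}{w+1}=\E f(\Gcl).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clone}]
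Let $m_i=\min\{r_i^0,r_i^1,r_{i,2},\dots,r_{i,n}\}$ pointwise. This is the unnormalized blanket of step $i$, and both its shape and its mass may depend on the history. We have $m_i\le r_i^b\le wm_i$.

We attach a label $c_i\in\{0,1\}$ to each output. A step that holds a record $j\ge2$ outputs $(1,z)$ with density $m_i(z)$ and $(0,z)$ with density $r_{i,j}(z)-m_i(z)$. The step that holds the target outputs $(1,z)$ with density $r_i^b(z)$. Erasing the labels recovers $\As(X_b)$. Write $F=\{i:c_i=0\}$. The density of the labeled transcript is zero if $F=[n]$, and otherwise equals
\begin{equation}\label{eq:labeled}
\frac1n\sum_{J\notin F}\ r_J^b(z_J)\prod_{i\notin F\cup\{J\}}m_i(z_i)\ \cdot\ \E_\phi\prod_{i\in F}\big(r_{i,\phi(i)}-m_i\big)(z_i).
\end{equation}
Here $\phi$ is a uniform injection of $F$ into $\{2,\dots,n\}$, which is the law of the restriction of $\pi$ to a fixed set $F$ given $\pi(J)=1$.

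We now generate the same law in another way. Draw a uniform ordering $j_1,\dots,j_{n-1}$ of $\{2,\dots,n\}$ and set $j_n=1$. This ordering acts as a queue that advances only on label $0$. Precisely, if $k$ of the labels before step $i$ are $0$, let
\[
K_i(1,z)=m_i(z),\qquad K_i(0,z)=r_{i,j_{k+1}}(z)-m_i(z),\qquad K_i^b(1,z)=r_i^b(z),\qquad K_i^b(0,z)=0 .
\]
For each ordering this defines a planted pair with $I=[n]$. Its densities are given by \eqref{eq:labeled}, with $\phi$ fixed to be the map that sends the $k$-th smallest element of $F$ to $j_k$. For any fixed $F\neq[n]$, this map is a uniform injection into $\{2,\dots,n\}$ when the ordering is random. So the labeled transcripts are a mixture of these planted pairs, with weights that do not depend on $b$.

In each of these pairs, $(\ell_i^0,\ell_i^1)$ lies in $[1,w]^2$ when $c_i=1$, equals $(0,0)$ when $c_i=0$, and has conditional mean $(1,1)$. Apply Lemma~\ref{lem:convex}, then Lemma~\ref{lem:planted} with $\mathcal G=\{\Gcl\}$, and then joint convexity and post-processing. For $1\le\alpha\le w$ we obtain
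\begin{equation}\label{eq:clonebound}
D_\alpha(\As(X_0)\|\As(X_1))\le\frac1n\,\E\Big(\sum_{i=1}^n\Gcl_i\Big)_+,
\end{equation}
where the $\Gcl_i$ are independent copies of $\Gcl$.

To identify the right side, let $p=1/(w+1)$ and consider the planted pair of size $n$ on three symbols with
\[
K_i=(p,p,1-2p),\qquad K_i^0=(wp,p,0),\qquad K_i^1=(p,wp,0).
\]
Its scores are independent copies of $\Gcl$. Under $\Pi_b$ the counts of the first two symbols have law $P_b$, and given the counts the sequence is uniformly arranged. By \eqref{eq:planted}, the right side of \eqref{eq:clonebound} equals $D_\alpha(P_0\|P_1)$.

For $\alpha>w$ the left side of \eqref{eq:clonebound} is zero, since $\As$ is $\eps_0$-DP. The same bounds hold with the indices $0$ and $1$ exchanged. The identity $D_\alpha(P\|Q)=1-\alpha+\alpha D_{1/\alpha}(Q\|P)$ then gives
\[
D_\alpha(\As(X_0)\|\As(X_1))\le D_\alpha(P_0\|P_1)\qquad\text{for all }\alpha>0 .
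\]
By Blackwell's theorem for pairs of distributions \cite{Bla53}, domination of all hockey-stick divergences is equivalent to the existence of $\Phi$.
\end{proof}

The constant $2(w-1)^2/(w+1)$ of this pair exceeds $\kb$ for every $\eps_0>0$. The ratio is largest at $\eps_0=\ln2$, where it is $4/3$, and it tends to $1$ as $\eps_0\to0$ or $\eps_0\to\infty$. At a given finite $n$, one can use the smaller of the bounds from Theorems~\ref{thm:sandwich} and~\ref{thm:clone}.

\subsection{Extension to Approximate Differential Privacy}

\begin{theorem}\label{thm:approx}
For every $\eps\ge0$, every shuffled $(\eps_0,\delta_0)$-protocol is $(\eps,\ \E V_N+(2+3e^\eps)\delta_0)$-DP. In particular, if $n\ge8wL$ and $\eps$ is given by \eqref{eq:main}, it is $(\eps,\ \delta+(2+3e^\eps)\delta_0)$-DP.
\end{theorem}

For bounded $\eps$, the term in $\delta_0$ is optimal up to a constant factor. Indeed, consider the randomizer that reveals its input with probability $\delta_0$ and otherwise outputs a blank. On the datasets $(0,1,\dots,1)$ and $(1,\dots,1)$, its shuffled outputs have $D_\alpha\ge\delta_0$ for every $\alpha$.

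The proof uses the following lemma, which is proved in Appendix~\ref{app:clip}. Its point is that $r_*$, which will be the kernel of the other clients, is left unchanged.

\begin{lemma}\label{lem:clip}
If $r_0,r_1,r_*$ are pairwise $(\eps_0,\delta_0)$-indistinguishable, then there is an $\eps_0$-triple $(\tilde r_0,\tilde r_1,r_*)$ with $\TV(r_0,\tilde r_0)\le\delta_0$ and $\TV(r_1,\tilde r_1)\le2\delta_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
For each $i$, $j$ and history, apply Lemma~\ref{lem:clip} to $(r_i^0,r_i^1,r_{i,j})$, and call the result $(\tilde r^{\,0}_{i,j},\tilde r^{\,1}_{i,j},r_{i,j})$. Then \eqref{eq:split} holds exactly with $\omega_{i,j}=\tilde r^{\,0}_{i,j}$. Carry out the construction of Lemma~\ref{lem:oneclone} with this decomposition. The joint law of $\Theta$ and $J$ is unchanged, and the list of kernels given there remains valid.

Given $\Theta$ and $J$, we make two replacements. If $T\le n-1$, we replace $\omega_{s,\sigma(J)}$ at step $s$ by $r_s^0$. At step $J$, we replace $r_J^b$ by $\tilde r^{\,b}_{J,\sigma(J)}$. Changing one kernel by at most $\eta$ in total variation at every history changes the law of the transcript by at most $\eta$. So the law changes by at most $2\delta_0$ when $b=0$, and by at most $3\delta_0$ when $b=1$.

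Given $\Theta$, the modified laws form a private planted pair of size $|I|$, with $K_i=r_{i,\sigma(i)}$ and $K_i^b=\tilde r^{\,b}_{i,\sigma(i)}$ for $i\in I$. Its divergence is at most $V_{|I|}$. Averaging over $\Theta$ and using \eqref{eq:tv} proves the first claim. The second follows from the bound $\E V_N\le\delta$ in the proof of Theorem~\ref{thm:main}.
\end{proof}

As an application, consider one pass of noisy stochastic gradient descent over randomly permuted data, with clipped gradients and Gaussian noise that makes each step $(\eps_0,\delta_0)$-DP. This is a shuffled protocol. For a final failure probability of order $\delta$, the analysis in \cite{FMT21} needs $\delta_0=O(\delta/n)$. By Theorem~\ref{thm:approx}, it suffices to take $\delta_0=O(\delta)$.

\section{A Sharp Analysis for Specific Randomizers}\label{sec:specific}

For an $\eps_0$-DP local randomizer $\R$, let
\[
\kappa(\R)=\sup_{x,x',x''\in\D}\int\frac{(\R(x)-\R(x'))^2}{\R(x'')} .
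\]
For an adaptive protocol, we also take the supremum over steps and histories. Lemma~\ref{lem:three} shows that $\kappa(\R)\le\kb$.

\begin{theorem}\label{thm:specific}
Consider a shuffled $\eps_0$-protocol with $\kappa=\kappa(\R)>0$. For $\delta\in(0,1)$ put
\[
L=\max\Big\{1,\ \ln\frac{4\sqrt{\kappa/n}}{\delta}\Big\},\qquad M=\max\Big\{w,\ \frac{(w-1)^2}{\kappa}\Big\}.
\]
\begin{enumerate}
\item If $n\ge8ML$, the protocol is $(\eps,\delta)$-DP, where $\eps$ is given by \eqref{eq:main} with $\kappa$ in place of $\kb$.
\item Suppose that all steps use the same randomizer $\R$. Along any sequence $(n,\eps_0,\delta,\R)$ with $L\to\infty$ and $ML/n\to0$, both the bound in part 1 and the least $\eps$ for which the protocol is $(\eps,\delta)$-DP equal $(1+o(1))\sqrt{2\kappa L/n}$. The lower bound holds on datasets in which all records other than the target are equal.
\end{enumerate}
\end{theorem}

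In the notation of \cite{TL26}, $\kappa(\R)^{-1/2}$ is the upper shuffle index $\chi_{\rm up}$. That work places the leading constant between $\chi_{\rm up}$ and an index $\chi_{\rm lo}$ computed from the blanket, and notes that the two differ for the Laplace mechanism. Theorem~\ref{thm:specific} shows that $\chi_{\rm up}$ determines $\eps$ to first order for every pure randomizer.

Part 1 follows from Lemmas~\ref{lem:oneclone} and~\ref{lem:bernstein} by joint convexity, since the triples in Lemma~\ref{lem:oneclone} have spread at most $\kappa\le2w$. Part 2 is proved in Appendix~\ref{app:lower}.

\begin{thebibliography}{EFMRTT19}
\small

\bibitem[BBGN19]{BBGN19}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
The privacy blanket of the shuffle model.
CRYPTO 2019. arXiv:1903.02837.

\bibitem[BKMTT20]{BKMTT20}
B.~Balle, P.~Kairouz, H.~B.~McMahan, O.~Thakkar, and A.~Thakurta.
Privacy amplification via random check-ins.
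NeurIPS 2020.

\bibitem[Bla53]{Bla53}
D.~Blackwell.
Equivalent comparisons of experiments.
\emph{Annals of Mathematical Statistics} 24(2):265--272, 1953.

\bibitem[CSUZZ19]{CSUZZ19}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling.
EUROCRYPT 2019. arXiv:1808.01394.

\bibitem[EFMRTT19]{EFMRTT19}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and A.~Thakurta.
Amplification by shuffling: From local to central differential privacy via anonymity.
SODA 2019. arXiv:1811.12469.

\bibitem[FMT21]{FMT21}
V.~Feldman, A.~McMillan, and K.~Talwar.
Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling.
FOCS 2021. arXiv:2012.12803.

\bibitem[FMT23]{FMT23}
V.~Feldman, A.~McMillan, and K.~Talwar.
Stronger privacy amplification by shuffling for R\'enyi and approximate differential privacy.
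SODA 2023. Revised version with errata, arXiv:2208.04591.

\bibitem[FS25]{FS25}
V.~Feldman and M.~Shenfeld.
Privacy amplification by random allocation.
2025.

\bibitem[GDDSK21]{GDDSK21}
A.~M.~Girgis, D.~Data, S.~Diggavi, A.~T.~Suresh, and P.~Kairouz.
On the R\'enyi differential privacy of the shuffle model.
CCS 2021. arXiv:2105.05180.

\bibitem[KOV16]{KOV16}
P.~Kairouz, S.~Oh, and P.~Viswanath.
Extremal mechanisms for local differential privacy.
\emph{Journal of Machine Learning Research} 17, 2016.

\bibitem[LT91]{LT91}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[SCW25]{SCW25}
P.~Su, H.~Cheng, and P.~Wang.
Decomposition-based optimal bounds for privacy amplification via shuffling.
arXiv:2504.07414, 2025.

\bibitem[Shv26]{Shv26}
A.~Shvets.
The critical R\'enyi order for sharp minimax channel design.
arXiv:2603.21197, version of October 2026.

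\bibitem[TL26]{TL26}
S.~Takagi and S.~P.~Liew.
Analysis of shuffling beyond pure local differential privacy.
PODS 2026. arXiv:2601.19154.

\bibitem[YB18]{YB18}
M.~Ye and A.~Barg.
Optimal schemes for discrete distribution estimation under locally differential privacy.
\emph{IEEE Transactions on Information Theory} 64(8), 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:bernstein}}\label{app:bernstein}

Put $\mu=\sqrt{\kappa/n}$, $\rho=L/n$ and $c=(w-1)/3$, so that $u=\sqrt{2\kappa\rho}+c\rho$. The assumption on $n$ gives
\begin{equation}\label{eq:basic}
w\rho\le\frac18,\qquad \frac{w-1}{n}\le\frac{\mu}{\sqrt8}.
\end{equation}
Since $\kappa\le2w$, we get $u\le1/\sqrt2+1/24<3/4$, and hence $\alpha<4$.

\paragraph{One step.}
Let $G$ be the score of an $\eps_0$-triple with spread at most $\kappa$. Since $1/\alpha=1-u$,
\begin{equation}\label{eq:H}
H:=\frac G\alpha+u=(1-u)\,\frac{r_0-r_1}{r_*}+u\,\frac{r_*-r_1}{r_*}.
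\end{equation}
Under $r_*$, each of the two fractions on the right has mean zero and second moment at most $\kappa$. Each also has absolute value at most $w-1$, because all three densities lie between their minimum and $w$ times their minimum. The convex combination $H$ inherits these three properties. Using $j!\ge2\cdot3^{j-2}$, we obtain Bernstein's estimate: for $0<\lambda<1/c$,
\[
\E e^{\lambda H}\le1+\sum_{j\ge2}\frac{\lambda^j\kappa(3c)^{j-2}}{j!}\le\exp\left(\frac{\kappa\lambda^2}{2(1-c\lambda)}\right).
\]
Choose $\lambda$ so that $1/\lambda=c+\sqrt{\kappa/(2\rho)}$. The exponent is then $\lambda\sqrt{\kappa\rho/2}=\lambda u-\rho$. Therefore $\E e^{\lambda G/\alpha}\le e^{-\rho}$.

\paragraph{The case $T\le n/2$.}
The last bound holds conditionally at every step of the planted pair. By \eqref{eq:planted} and the inequality $s_+\le\frac{\alpha}{e\lambda}e^{\lambda s/\alpha}$,
\[
B_k\le\frac{\alpha}{e\lambda k}\,e^{-k\rho}.
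\]
By \eqref{eq:basic} and $L\ge1$,
\[
\frac1{\lambda n}=\frac{w-1}{3n}+\frac\mu{\sqrt{2L}}\le0.83\,\mu .
\]
So for $k\ge n/2$ we have $B_k\le\frac8e\cdot0.83\,\mu\,e^{-k\rho}\le2.5\,\mu\,e^{-k\rho}$. Also,
\[
\E e^{\rho T}=\frac1{1-w(1-e^{-\rho})}\le\frac1{1-w\rho}\le\frac87 .
\]
Hence
\[
\E\big[B_N\mathbf 1\{T\le n/2\}\big]\le2.5\,\mu\,e^{-L}\,\E e^{\rho T}\le3\mu e^{-L}.
\]

\paragraph{The case $T>n/2$.}
Put $y=n/w$, so that $y\ge8L\ge8$. The score of any $\eps_0$-triple satisfies $\E G_+\le\int(r_0-r_1)_+\le(w-1)/w$. By \eqref{eq:planted} and \eqref{eq:basic}, it follows that $B_k\le(w-1)/w\le\mu y/\sqrt8$ for all $k$. Since $n\ge8$,
\[
\Pr(T>n/2)=(1-1/w)^{\lfloor n/2\rfloor}\le e^{-7y/16}\le e^{-L}e^{-5y/16}.
\]
The function $ye^{-5y/16}$ is decreasing for $y\ge8$. So this case contributes at most $\sqrt8\,e^{-5/2}\mu e^{-L}<\mu e^{-L}$. Adding the two cases proves the lemma. \qed

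\section{Proof of Lemma~\ref{lem:clip}}\label{app:clip}

We use a variant of the clipping argument in \cite{FMT21}. Let $r$ and $q$ be probability densities, let $g\le q\le h$, and put
\[
\eta=\max\Big\{\int(r-h)_+,\ \int(g-r)_+\Big\}.
\]
We claim that there is a probability density $\tilde r$ that lies pointwise between $r$ and $q$ and satisfies $g\le\tilde r\le h$ and $\TV(r,\tilde r)\le\eta$.

We have $(r-h)_+\le(r-q)_+$ and $(g-r)_+\le(q-r)_+$, and both right sides integrate to $\TV(r,q)\ge\eta$. So some convex combination $d_1$ of $(r-h)_+$ and $(r-q)_+$ has integral $\eta$, as does some convex combination $d_2$ of $(g-r)_+$ and $(q-r)_+$. Set $\tilde r=r-d_1+d_2$. Where $r\ge q$ we have $q\le\tilde r\le\min\{r,h\}$, and where $r<q$ we have $\max\{r,g\}\le\tilde r\le q$. This proves the claim. The construction is explicit, so it is measurable in any parameters.

Apply the claim to $r=r_0$ and $q=r_*$, with $g=r_*/w$ and $h=wr_*$. Here $\eta\le\delta_0$, and we obtain $\tilde r_0$. Next apply it to $r=r_1$ and $q=r_*$, with
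\[
g=\frac1w\max\{\tilde r_0,r_*\},\qquad h=w\min\{\tilde r_0,r_*\}.
\]
These satisfy $g\le r_*\le h$, and the resulting $\tilde r_1$ makes $(\tilde r_0,\tilde r_1,r_*)$ an $\eps_0$-triple. Since $\tilde r_0$ lies between $r_0$ and $r_*$, we have $h\ge w\min\{r_0,r_*\}$ and $g\le\max\{r_0,r_*\}/w$. Therefore
\begin{align*}
\int(r_1-h)_+&\le D_w(r_1\|r_0)+D_w(r_1\|r_*)\le2\delta_0,\\
\int(g-r_1)_+&\le\frac{D_w(r_0\|r_1)+D_w(r_*\|r_1)}{w}\le2\delta_0,
\end{align*}
and so $\TV(r_1,\tilde r_1)\le2\delta_0$. \qed

\section{Proof of Theorem~\ref{thm:specific}, Part 2}\label{app:lower}

Put $\mu=\sqrt{\kappa/n}$. Eventually $L>1$, so that $\delta=4\mu e^{-L}$. Since $\kappa\le2w\le2M$, we have $\mu\sqrt{2L}\to0$. Also $(w-1)L/n\le\mu\sqrt L\cdot\sqrt{ML/n}=o(\mu\sqrt L)$. Hence the bound in part 1 is $(1+o(1))\mu\sqrt{2L}$.

For the lower bound we use Kolmogorov's converse exponential inequality.

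\begin{lemma}[{\cite[Lemma 8.1]{LT91}}]\label{lem:kolmogorov}
For every $\eta>0$ there are $c_1,c_2>0$ with the following property. Let $H_1,\dots,H_n$ be independent with mean zero and $|H_i|\le a$, and let $s^2=\sum_i\E H_i^2>0$. If $t\ge c_1s$ and $ta\le c_2s^2$, then
\[
\Pr\Big(\sum_iH_i>t\Big)\ge\exp\Big(-(1+\eta)\frac{t^2}{2s^2}\Big).
\]
\end{lemma}

Fix $\eta\in(0,1/4)$, and set $u=(1-2\eta)\mu\sqrt{2L}$ and $\alpha=1/(1-u)$. Choose inputs $x^0,x^1,x^*$ whose output distributions satisfy $\int(r_0-r_1)^2/r_*\ge(1-1/n)\kappa$. On the datasets $X_b=(x^b,x^*,\dots,x^*)$, the outputs form a planted pair of size $n$ with independent scores. By \eqref{eq:planted},
\[
D_\alpha(\As(X_0)\|\As(X_1))=\frac\alpha n\,\E\Big(\sum_{i=1}^nH_i-nu\Big)_+,
\]
where the $H_i$ are independent copies of the variable in \eqref{eq:H}. They have mean zero and satisfy $|H_i|\le w-1$. Since $u\to0$ and $n\to\infty$, the triangle inequality in \eqref{eq:H} gives $s^2=n\E H_1^2=(1+o(1))n\kappa$.

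Take $t=(1-\eta)n\mu\sqrt{2L}$. Then $t/s\to\infty$ and $t(w-1)/s^2=O(\sqrt{ML/n})\to0$. By Lemma~\ref{lem:kolmogorov}, eventually
\[
\Pr\Big(\sum_iH_i>t\Big)\ge\exp\big(-(1+o(1))(1+\eta)(1-\eta)^2L\big)\ge e^{-L}.
\]
It follows that eventually
\[
D_\alpha(\As(X_0)\|\As(X_1))\ge\Big(\frac tn-u\Big)e^{-L}=\eta\sqrt{2L}\,\mu e^{-L}>\delta .
\]
So every valid $\eps$ exceeds $\ln\alpha\ge(1-2\eta)\mu\sqrt{2L}$. Since $\eta$ can be arbitrarily small, the proof is complete. \qed

\section{Comparison with the Earlier Closed Form}\label{app:compare}

Suppose that $\delta\le1/2$ and $n\ge16w\ln(2/\delta)$. Then $\sqrt{\kb/n}\le\sqrt{2w/n}\le1/2$. So $L\le\ln(2/\delta)$ and $wL/n\le1/16$, and Theorem~\ref{thm:main} applies. Let $\eps$ be given by \eqref{eq:main}, and put $u=1-e^{-\eps}$. From $(w-1)^2/w\le\kb\le2w$ we get
\[
u\le\Big(1+\frac13\sqrt{\frac{wL}{2n}}\Big)\sqrt{\frac{2\kb L}n}\le1.06\sqrt{\frac{2\kb L}n}\le0.53 .
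\]
Since also $\kb\le4w(w-1)^2/(w+1)^2$,
\[
e^\eps-1=\frac u{1-u}\le6.4\,\frac{w-1}{w+1}\sqrt{\frac{w\ln(2/\delta)}n}.
\]
Thus \eqref{eq:main} is strictly smaller than \eqref{eq:old} throughout this range.

\end{document}
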